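# A Sum-of-Squares Proof of the Mutual Aiming Theorem for Fractional Order Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conflict-controlled system with the Caputo derivative of order $\alpha\in(0,1)$ is considered on a finite time interval, together with a guide that obeys the same equation. Gomoyunov proved that mutual aiming keeps the two motions close under the usual compactness, continuity, local Lipschitz, linear growth and saddle point assumptions. A short self-contained proof of this theorem is given, with the same assumptions and the same constant multiplying the initial error. Its key step expands the kernel of the fractional integral in a binomial series, which turns the required Lyapunov estimate into a sum of squares. No fractional derivative of a Lyapunov function is taken, and no motion is smoothed. Gomoyunov's differential inequality for convex Lyapunov functions with locally Lipschitz gradient is thus not needed, but it also receives a direct proof.

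## Introduction

In the method of control with a guide of Krasovskii and Subbotin [8], a disturbed system follows an auxiliary model by means of the extremal shift rule. Gomoyunov [6, Theorem 5.1] carried this method over to systems with the Caputo derivative of order $\alpha\in(0,1)$. The purpose of the present paper is to simplify the proof of his theorem.

The difference of the two motions has the form $s=s_0+I^\alpha\varphi$, where $I^\alpha$ is the Riemann–Liouville (R.-L.) integral and $\varphi$ is only measurable and bounded. Extremal shift bounds $\langle s,\varphi\rangle$ from above. The difficulty is to turn this into a bound for $\|s\|$, which is achieved by the inequality

$$
\|s(t)\|^2\le\|s_0\|^2+2\big(I^\alpha\langle s,\varphi\rangle\big)(t). \tag{0.1}
$$

The usual way to (0.1) is to estimate the fractional derivative of $\|s\|^2$ and then integrate. For sufficiently smooth $s$, the estimate is due to Alikhanov [2] and Aguila-Camacho, Duarte-Mermoud and Gallegos [1]; convex Lyapunov functions are treated in [4]. Since motions need not be smooth, the estimate is extended in [6] by Lipschitz approximation, uniform bounds on fractional derivatives, weak compactness and passage to convex combinations.

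Other routes are known. Tuan and Trinh [10] treat continuous $\varphi$ using Vainikko's characterization of fractionally differentiable functions, and Webb [12] develops this approach through the Marchaud derivative. One can also regularize the kernel of the derivative, as in [11], or start from the product rule for Hölder functions [3]. Each of these routes to (0.1) needs a representation formula for the fractional derivative. It must then either remove a regularization or show that $\|s\|^2$ can be recovered from its fractional derivative.

Here (0.1) is proved directly (Lemma 3.1). The binomial series writes $s-s_0$ as a positive combination of solutions of first order linear equations, and the ordinary product rule is applied to each of them. The closest calculation known to me is that of Quan, Tang and Yang [9, Sect. 4]. In a phase-field problem they factor the same kernel in the same way, and they show by a Cholesky decomposition criterion that its quadratic form is nonnegative. The series replaces that criterion and gives the stronger lower bound needed in (0.1). The underlying idea, that positive mixtures of decaying exponentials are kernels of positive type, is classical [7, Ch. 16]. It is used here in the time variable $-\ln(t-\tau)$. The extremal shift step and the final use of Gronwall's lemma follow [6, 8].

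Sect. 1 and 2 contain standard facts on fractional integrals and equations, with proofs. Inequality (0.1) is proved in Sect. 3.1. Sect. 3.2, which is not used afterwards, gives a direct proof of the estimate for convex Lyapunov functions [6, Lemma 3.1]. The system and the guide are described in Sect. 4, and the main theorem is proved in Sect. 5. Sect. 6 concludes the paper.

## 1. Notation and Preliminary Facts

Fix $n\in\mathbb N$, $\alpha\in(0,1)$ and $T>0$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm, and put $B(r)=\{x\in\mathbb R^n:\|x\|\le r\}$. The spaces $C$ and $L^\infty$ consist of scalar or $\mathbb R^n$-valued functions on $[0,T]$ and carry the norm $\|\cdot\|_\infty$. The Mittag-Leffler function is the entire function $E_\alpha(z)=\sum_{m\ge0}z^m/\Gamma(m\alpha+1)$.

**Definition 1.1.** The R.-L. integral of order $\beta>0$ and the Caputo derivative of order $\alpha$ are

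$$
(I^\beta\varphi)(t)=\frac1{\Gamma(\beta)}\int_0^t(t-\tau)^{\beta-1}\varphi(\tau)\,d\tau,
\qquad
{}^CD^\alpha x=\frac d{dt}I^{1-\alpha}\big(x-x(0)\big).
$$

**Proposition 1.1.** *Let $\varphi\in L^\infty$. Then:*

- (A.1) *$I^\beta I^\gamma\varphi=I^{\beta+\gamma}\varphi$ and $(I^\beta1)(t)=t^\beta/\Gamma(\beta+1)$ for $\beta,\gamma>0$.*
- (A.2) *$\|(I^\alpha\varphi)(t)-(I^\alpha\varphi)(\tau)\|\le2\|\varphi\|_\infty|t-\tau|^\alpha/\Gamma(\alpha+1)$ for $t,\tau\in[0,T]$.*
- (A.3) *If $x=x_0+I^\alpha\varphi$, then $x(0)=x_0$ and ${}^CD^\alpha x=\varphi$ almost everywhere.*

*Proof.* Property (A.1) follows from Fubini's theorem and the beta integral. For $\tau<t$ we have

$$
\int_0^\tau\big((\tau-r)^{\alpha-1}-(t-r)^{\alpha-1}\big)dr+\int_\tau^t(t-r)^{\alpha-1}dr
=\frac{\tau^\alpha-t^\alpha+2(t-\tau)^\alpha}{\alpha},
$$

which gives (A.2). Property (A.3) follows from $I^{1-\alpha}I^\alpha\varphi=I^1\varphi$. $\square$

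The next statement is the fractional Gronwall lemma (see [5, Lemma 6.19]).

**Lemma 1.1.** *Let $a,\lambda\ge0$, and let a scalar function $w\in C$ satisfy $w\le a+\lambda I^\alpha w$. Then $w(t)\le aE_\alpha(\lambda t^\alpha)$ on $[0,T]$.*

*Proof.* Iterating the assumption and using (A.1), we get

$$
w(t)\le a\sum_{m=0}^{N-1}\frac{(\lambda t^\alpha)^m}{\Gamma(m\alpha+1)}+\|w\|_\infty\frac{(\lambda t^\alpha)^N}{\Gamma(N\alpha+1)}.
$$

It remains to let $N\to\infty$. $\square$

## 2. Cauchy Problem of Fractional Order

Consider the problem

$$
({}^CD^\alpha x)(t)=f(t,x(t)),\qquad x(0)=x_0. \tag{2.1}
$$

The function $f:[0,T]\times\mathbb R^n\to\mathbb R^n$ is measurable in $t$, is Lipschitz in $x$ on every ball uniformly in $t$, and satisfies $\|f(t,x)\|\le c(1+\|x\|)$ for some $c>0$. As in [6], a *solution* is a function $x\in x_0+I^\alpha(L^\infty)$ that satisfies the equation almost everywhere.

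**Proposition 2.1.** *For $R_0>0$, put*

$$
R=(1+R_0)E_\alpha(cT^\alpha)-1,\qquad H=2c(1+R)/\Gamma(\alpha+1). \tag{2.2}
$$

*For every $x_0\in B(R_0)$, problem (2.1) has exactly one solution, and*

$$
\|x(t)\|\le R,\qquad\|x(t)-x(\tau)\|\le H|t-\tau|^\alpha,\qquad t,\tau\in[0,T]. \tag{2.3}
$$

*Proof.* By (A.2) and (A.3), the solutions are the fixed points of the map $F:C\to C$ given by $Fx=x_0+I^\alpha f(\cdot,x(\cdot))$. This map satisfies

$$
1+\|Fx\|\le1+R_0+cI^\alpha(1+\|x\|).
$$

By (A.1), the function $e(t)=(1+R_0)E_\alpha(ct^\alpha)$ satisfies $e=1+R_0+cI^\alpha e$. Hence $F$ maps the nonempty closed set $X=\{x\in C:1+\|x(t)\|\le e(t)\text{ for all }t\}$ into itself. By Lemma 1.1, every fixed point lies in $X$.

Let $\lambda$ be a Lipschitz constant of $f$ on $B(R)$. For $x,y\in X$ we have $\|Fx-Fy\|\le\lambda I^\alpha\|x-y\|$ pointwise. So $F^m$ has the Lipschitz constant $(\lambda T^\alpha)^m/\Gamma(m\alpha+1)$ on $X$, which is less than $1$ for large $m$. The contraction principle gives a unique fixed point. The bounds (2.3) follow from $x\in X$ and (A.2). $\square$

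The same proof works on any segment $[0,T']\subset[0,T]$. Thus the solution up to time $T'$ depends only on the values of $f$ for $t<T'$.

## 3. Estimates for Lyapunov Functions

### 3.1. Quadratic Case

**Lemma 3.1.** *Let $s_0\in\mathbb R^n$, $\varphi\in L^\infty$ and $s=s_0+I^\alpha\varphi$. Then inequality (0.1) holds for every $t\in[0,T]$.*

*Proof.* Since $I^\alpha\langle s_0,\varphi\rangle=\langle s_0,s-s_0\rangle$, inequality (0.1) is equivalent to

$$
\|s(t)-s_0\|^2\le2\big(I^\alpha\langle s-s_0,\varphi\rangle\big)(t).
$$

So we may assume that $s_0=0$. The case $t=0$ is trivial. Fix $t>0$ and, for $\tau\in[0,t)$ and $m=0,1,\dots$, put

$$
\psi(\tau)=\frac{(t-\tau)^{\alpha-1}\varphi(\tau)}{\Gamma(\alpha)},
\qquad
z_m(\tau)=\int_0^\tau\Big(\frac{t-\tau}{t-r}\Big)^m\psi(r)\,dr.
$$

The binomial series

$$
(1-q)^{\alpha-1}=\sum_{m=0}^\infty c_mq^m,\qquad 0\le q<1,
$$

has coefficients $c_0=1$ and $c_m=(1-\alpha)(2-\alpha)\cdots(m-\alpha)/m!>0$. For $r<\tau<t$, take $q=(t-\tau)/(t-r)$, so that $\tau-r=(1-q)(t-r)$. Then

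$$
s(\tau)=\int_0^\tau\Big(1-\frac{t-\tau}{t-r}\Big)^{\alpha-1}\psi(r)\,dr=\sum_{m=0}^\infty c_mz_m(\tau). \tag{3.1}
$$

If $\varphi$ is replaced by $\|\varphi\|$, all terms of this calculation are nonnegative, and their sum is the bounded function $I^\alpha\|\varphi\|$. This justifies termwise integration, both in (3.1) and below.

Let $\theta\in(0,t)$. On $[0,\theta]$, the function $z_m$ is Lipschitz continuous, $z_m(0)=0$, and $\psi=\dot z_m+mz_m/(t-\tau)$ almost everywhere. Therefore

$$
2\int_0^\theta\langle z_m,\psi\rangle\,d\tau
=\|z_m(\theta)\|^2+2m\int_0^\theta\frac{\|z_m(\tau)\|^2}{t-\tau}\,d\tau\ \ge0. \tag{3.2}
$$

Multiply (3.2) by $c_m$, sum over $m$, and keep only the term $m=0$ on the right. This gives

$$
2\int_0^\theta\langle s,\psi\rangle\,d\tau\ge\|z_0(\theta)\|^2=\Big\|\int_0^\theta\psi\,d\tau\Big\|^2.
$$

Let $\theta\uparrow t$. Since $\psi$ is integrable and $s$ is bounded, the left side tends to $2(I^\alpha\langle s,\varphi\rangle)(t)$ and the right side tends to $\|s(t)\|^2$. $\square$

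### 3.2. Convex Case

This subsection is not needed for the main theorem. For $x_0=0$ and $V(0)=0$, the Caputo derivatives below coincide with the R.-L. ones, and the statement is [6, Lemma 3.1]. As in [4, 6], the proof subtracts a tangent plane from $V$. It then works with finite increments, in the spirit of the product rule of [3], so that no approximation is required.

**Lemma 3.2.** *Let $V:\mathbb R^n\to\mathbb R$ be convex and differentiable, with $\nabla V$ Lipschitz on every ball. Let $x=x_0+I^\alpha\varphi$ with $\varphi\in L^\infty$, and let $y(t)=V(x(t))$. Then $y\in V(x_0)+I^\alpha(L^\infty)$ and*

$$
({}^CD^\alpha y)(t)\le\langle\nabla V(x(t)),({}^CD^\alpha x)(t)\rangle\quad\text{for a.e. }t\in[0,T]. \tag{3.3}
$$

*Proof.* Put $Y=I^{1-\alpha}(y-y(0))$. Fix $0<t<t+h\le T$ and set

$$
p=\nabla V(x(t)),\qquad b(\tau)=y(\tau)-y(t)-\langle p,x(\tau)-x(t)\rangle.
$$

Convexity and (A.2) give a constant $M$, independent of $t$ and $\tau$, such that

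$$
0\le b(\tau)\le\langle\nabla V(x(\tau))-p,\,x(\tau)-x(t)\rangle\le M|\tau-t|^{2\alpha}.
$$

By (A.1), we have $Y-\langle p,I^1\varphi\rangle=I^{1-\alpha}(b-b(0))$. The increment of this identity over $[t,t+h]$ is

$$
Y(t+h)-Y(t)-\int_t^{t+h}\langle p,\varphi\rangle\,d\tau=\frac{J_1-J_2-J_3}{\Gamma(1-\alpha)}, \tag{3.4}
$$

where the three terms are nonnegative and satisfy

$$
\begin{aligned}
J_1&=\int_t^{t+h}(t+h-\tau)^{-\alpha}b(\tau)\,d\tau\le\frac{Mh^{1+\alpha}}{1-\alpha},\\
J_2&=\int_0^t\big((t-\tau)^{-\alpha}-(t+h-\tau)^{-\alpha}\big)b(\tau)\,d\tau
\le\alpha hM\int_0^t(t-\tau)^{\alpha-1}d\tau=Mt^\alpha h,\\
J_3&=b(0)\int_t^{t+h}\tau^{-\alpha}d\tau\le Mt^\alpha h.
\end{aligned}
$$

The vector $p$ is bounded uniformly in $t$, and $Y$ is continuous with $Y(0)=0$. Hence (3.4) shows that $Y$ is Lipschitz on $[0,T]$, so $Y=I^1\dot Y$ with $\dot Y\in L^\infty$. Applying $I^\alpha$ gives $I^1(y-y(0))=I^1I^\alpha\dot Y$. Both integrands are continuous, so $y=y(0)+I^\alpha\dot Y$.

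Finally, discard $J_2$ and $J_3$ in (3.4), divide by $h$, and let $h\downarrow0$. This gives (3.3) at every $t\in(0,T)$ where $\dot Y(t)$ exists and $(I^1\varphi)'(t)=\varphi(t)$. $\square$

## 4. Conflict-Controlled System and Its Guide

Let $P\subset\mathbb R^{n_u}$ and $Q\subset\mathbb R^{n_v}$ be nonempty compact sets. The system and the guide are governed on $[0,T]$ by the equations

$$
({}^CD^\alpha x)(t)=g(t,x(t),u(t),v(t)),\qquad x(0)=x_0, \tag{4.1}
$$

$$
({}^CD^\alpha y)(t)=g(t,y(t),\tilde u(t),\tilde v(t)),\qquad y(0)=y_0. \tag{4.2}
$$

In the system, $u$ is the control and $v$ is the disturbance. *Admissible realizations* are arbitrary measurable functions $u,\tilde u:[0,T)\to P$ and $v,\tilde v:[0,T)\to Q$. The assumptions on $g:[0,T]\times\mathbb R^n\times P\times Q\to\mathbb R^n$ are those of [6]:

- (g.1) $g$ is continuous.
- (g.2) On every ball $B(r)$, $g$ is Lipschitz in $x$, uniformly in $(t,u,v)$.
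- (g.3) $\|g(t,x,u,v)\|\le c(1+\|x\|)$ everywhere, for some $c>0$.
- (g.4) For all $t\in[0,T]$ and $x,s\in\mathbb R^n$,

$$
\min_{u\in P}\max_{v\in Q}\langle s,g(t,x,u,v)\rangle=\max_{v\in Q}\min_{u\in P}\langle s,g(t,x,u,v)\rangle.
$$

*Motions* are solutions in the sense of Sect. 2. Proposition 2.1 applies to $f(t,x)=g(t,x,u(t),v(t))$, and likewise to the guide. Thus, for $x_0,y_0\in B(R_0)$, both motions exist, are unique, and satisfy (2.3). The constants (2.2) do not depend on the realizations.

## 5. Proximity under Mutual Aiming

Take a partition $\Delta:0=\tau_1<\dots<\tau_{k+1}=T$ and write $\operatorname{diam}\Delta=\max_j(\tau_{j+1}-\tau_j)$. Put

$$
s(t)=x(t)-y(t),\qquad G(t,u,v)=\langle s(t),g(t,x(t),u,v)\rangle.
$$

On $[\tau_j,\tau_{j+1})$, the mutual aiming procedure sets $u(t)=u_j$ and $\tilde v(t)=\tilde v_j$, where

$$
u_j\in\operatorname*{argmin}_{u\in P}\max_{v\in Q}G(\tau_j,u,v),
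\qquad
\tilde v_j\in\operatorname*{argmax}_{v\in Q}\min_{u\in P}G(\tau_j,u,v). \tag{5.1}
$$

By the remark after Proposition 2.1, the values $x(\tau_j)$ and $y(\tau_j)$ are determined by the earlier steps, so the procedure is well defined.

**Theorem 5.1** (Gomoyunov [6, Theorem 5.1]). *Assume (g.1)–(g.4) and let $R_0>0$. Take $R$ from (2.2), let $\lambda>0$ be a Lipschitz constant from (g.2) for $B(R)$, and put $K=\sqrt{E_\alpha(2\lambda T^\alpha)}$. For every $\varepsilon>0$ there is $\delta>0$ with the following property. If $x_0,y_0\in B(R_0)$, $\operatorname{diam}\Delta\le\delta$, the realizations $v,\tilde u$ are admissible, and $u,\tilde v$ are formed by (5.1), then the motions of (4.1) and (4.2) satisfy*

$$
\|x-y\|_\infty\le\varepsilon+K\|x_0-y_0\|.
$$

*Proof.* Put $\eta=\lambda\varepsilon^2/K^2$. The function $\langle x-y,g(t,x,u,v)\rangle$ is uniformly continuous on the compact set $[0,T]\times B(R)^2\times P\times Q$. By (2.3), there is therefore a single $\delta>0$, valid for all pairs of motions starting in $B(R_0)$, such that

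$$
|G(t,u,v)-G(\tau,u,v)|\le\eta/2\qquad\text{for }|t-\tau|\le\delta,\ u\in P,\ v\in Q. \tag{5.2}
$$

Let $\operatorname{diam}\Delta\le\delta$ and $t\in[\tau_j,\tau_{j+1})$. By (5.1) and (g.4),

$$
G(\tau_j,u_j,v(t))\le\min_{u}\max_{v}G(\tau_j,u,v)=\max_{v}\min_{u}G(\tau_j,u,v)\le G(\tau_j,\tilde u(t),\tilde v_j).
$$

Together with (5.2), this gives

$$
G(t,u(t),v(t))-G(t,\tilde u(t),\tilde v(t))\le\eta. \tag{5.3}
$$

We have $s=x_0-y_0+I^\alpha\varphi$ with the bounded measurable function

$$
\varphi(t)=g(t,x(t),u(t),v(t))-g(t,y(t),\tilde u(t),\tilde v(t)).
$$

Add and subtract $g(t,x(t),\tilde u(t),\tilde v(t))$. Then (5.3) and (g.2) yield

$$
\langle s(t),\varphi(t)\rangle\le\eta+\lambda\|s(t)\|^2=\lambda w(t),\qquad t\in[0,T),
$$

where $w=\|s\|^2+\varepsilon^2/K^2$. By Lemma 3.1, $w\le w(0)+2\lambda I^\alpha w$. By Lemma 1.1,

$$
\|s(t)\|^2\le w(t)\le K^2w(0)=\varepsilon^2+K^2\|x_0-y_0\|^2,\qquad t\in[0,T].
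$$

Taking square roots completes the proof. $\square$

## 6. Conclusion

The mutual aiming theorem has been proved under the assumptions of [6] and with the same constant $K$, which does not depend on $\varepsilon$. The proof follows the first order argument, with the energy identity replaced by inequality (0.1). That inequality is a consequence of the expansion (3.1) and the first order identities (3.2).
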